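# Linear-Time GPS Synchronization at the Noise Threshold on a Word RAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A GPS receiver must find the shift of a known code of length $n$ inside a very noisy signal. For a random code and white Gaussian noise of variance $\sigma=o(n/\log n)$, the QuickSync algorithm of Hassanieh, Adib, Katabi and Indyk does this in time $O(n\sqrt{\log n})$, using $\sqrt{\log n}$ periods of the signal.

For the same signal model, we give a randomized algorithm that takes $O(n)$ time on a RAM with $O(\log n)$-bit words. It uses one period, and succeeds with probability $1-o(1)$ whenever $\sigma\le n/((2+\varepsilon)\ln n)$. The constant 2 cannot be improved.

If $\sigma$ is known and the code is stored in advance, the time is $O(\sigma\log n)$ for $n/\log^{1+\kappa}n\le\sigma\le n^{O(1)}$, where $\kappa>0$ is a small constant. This matches a lower bound on the number of samples that must be read. For known $\sigma=o(n/\log n)$, a variant takes $o(n)$ time without preprocessing. These results are asymptotic, and the constants are very large.

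## 1. INTRODUCTION

Before a GPS receiver can compute a position, it has to align each satellite's code with the incoming signal. The standard method computes the correlation at all $n$ shifts with the FFT and reports the largest, in time $O(n\log n)$.

Hassanieh et al. [1] shortened the FFT by aliasing. Aliasing by a factor $p$ loses a factor $p$ in SNR, which their algorithm recovers by reading $p$ periods. The cost is $O(pn+(n/p)\log n)$, and the best choice of $p$ gives their main bound, $O(n\sqrt{\log n})$ [1, Theorem 4.3]. The faster transforms found in 2026 shift this balance, but still leave a power of $\log n$ (see §5).

This paper removes the overhead on a word RAM. In the table, the code is random and $\sigma$ is the noise variance.

| Algorithm | Noise | Periods used | Time |
|---|---|---|---|
| FFT | $o(n/\log n)$ | 1 | $O(n\log n)$ |
| QuickSync [1] | $o(n/\log n)$ | $\sqrt{\log n}$ | $O(n\sqrt{\log n})$ |
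| QuickSync, given a transform of cost $n\log^{1/2+\varepsilon}n$ | $o(n/\log n)$ | $\log^{1/4}n$ | $O(n\log^{1/4+\varepsilon}n)$ |
| Linear QuickSync [1] | $o(n/\log^2n)$ | 1 | $O(n)$ |
| **Corollary 4.3** | $\le n/((2+\varepsilon)\ln n)$ | 1 | $O(n)$ |
| **Theorem 4.4** | $o(n/\log n)$, known | 1 | $o(n)$ |

Our algorithm, PackSync, keeps the transform at full length and lowers its precision. It rests on three observations.

- **Short numbers suffice.** The spike exceeds a typical correlation by a factor of only about $\sqrt{\log n}$. We show that with unbiased rounding, $O(\log\log n)$ bits per number are enough throughout the computation. Many numbers then fit in one word.
- **A small power saving finishes the job.** An ordinary FFT on such words would still cost $n\log\log n$. OpenAI's recursion for tensor powers [3] saves a small power of $\log n$, which outweighs this factor. We show that a version of it magnifies errors by only $\log^{O(1)}n$, so it can run on short numbers.
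- **The transform may be wrong at a few shifts.** To reduce the Fourier transform to tensor powers without losing precision, we simulate the optimistic quantum Fourier circuit of [8]. It is inaccurate on a small, known set of shifts, and a random rotation moves the true shift out of that set.

**Contributions:** For random codes in white Gaussian noise, on a word RAM, we obtain the following.

- Synchronization takes linear time, using one period, up to the exact noise threshold.
- With a stored code and known $\sigma$ between $n/\log^{1+\kappa}n$ and $n^{O(1)}$, its time complexity is $\Theta(\sigma\log n)$.
- For known $\sigma=o(n/\log n)$, the noise range of the main theorem of [1], it takes sublinear time.

## 2. GPS PRIMER

Each satellite repeats a public pseudorandom sequence of signs, called chips. The receiver sees a delayed copy, far below the noise floor. The delays of several satellites determine its position. A practical receiver also searches over Doppler offsets. As in the analysis of [1], we study a single satellite whose frequency offset has been corrected.

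## 3. PackSync

### 3.1 Problem Formulation

The code is $c\in\{-1,1\}^n$, indexed modulo $n$. The receiver can read the samples
$$x_i=c_{i+t}+g_i,\qquad i=0,1,2,\dots,$$
where $g$ is noise. It must find $t\in\{0,\dots,n-1\}$.

We write $\ell=\log n=\log_2 n$ and $\kappa=6\cdot10^{-6}$, and take $n$ sufficiently large. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\odot$ is the entrywise product.

### 3.2 Basics

Let $L$ be a power of two with $\sqrt n\le L\le4n$, and let $F$ be the unitary Fourier matrix, $F_{fa}=L^{-1/2}e^{2\pi\mathrm ifa/L}$. For $y,s\in\mathbb R^L$, the cyclic correlations $R_j=\sum_iy_is_{i+j}$ satisfy
$$R/\sqrt L=F^*\big(\overline{Fy}\odot Fs\big).\tag{1}$$
This remains true if the rows of $F$ are reordered.

Let $k=\Theta(\ell/\log^2\ell)$ be a power of two. A *packet* is a vector in $\mathbb C^k$, whose coordinates we call *lanes*. A vector of length $L$ occupies $2^d=L/k$ packets. Its entry $a$ lies in packet $a\bmod 2^d$ and lane $\lfloor a/2^d\rfloor$.

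We store each lane in fixed point with $O(\log\ell)$ bits, so a packet has $o(\log n)$ bits. An operation on $O(1)$ packets and $O(\log\ell)$ further bits is therefore one lookup in a table of size $n^{o(1)}$. All such tables used below can be built in time $n^{o(1)}$.

Rounding is to multiples of a power of two $\eta=\ell^{-O(1)}$, and is unbiased. To round a multiple of a smaller power of two $\eta'$, we add a uniform element of $\{0,\eta',\dots,\eta-\eta'\}$ and round down. In a packet operation, one fresh random number serves all lanes and is part of the table key.

### 3.3 The PackSync Algorithm

**(a) Approximate Transform.** Lemma A.3 constructs a matrix $V$ and a set $\mathcal G$ containing a $1-o(1)$ fraction of the positions. The columns of $V$ indexed by $\mathcal G$ are close to those of $F$. Both $V$ and $V^*$ can be applied with $O(L/\ell^\kappa)$ packet operations.

**(b) Peak Search.** The procedure $\mathrm{Peak}(y,s,B)$ receives a packed vector $s$, a bound $B\le L$, and the first $N'$ entries of a vector $y$ whose other entries are zero.

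1. Choose $\rho\in\mathbb Z_L$ uniformly. Round each $y_i$ and store it at position $i-\rho$ of a packed vector $y'$.
2. Compute $V^*(\overline{Vy'}\odot Vs)$, rounding after every packet operation.
3. Among the $j\in[0,B)$ with $j+\rho\in\mathcal G$, return one for which entry $j+\rho$ has the largest real part. Positions are taken modulo $L$.

If a number overflows or no $j$ is eligible, the procedure reports failure.

**(c) Full Algorithm.** Let $\sigma$ bound the noise variance, and let $N$ be the number of samples to read. Put $b=\lceil N/n\rceil$ and choose $L\in[2n,4n)$.

1. **Preparing the code:** Pack the vector with $s_i=c_i$ for $i<2n$ and zeros elsewhere.
2. **Reading:** For $i<\min(N,n)$, set
$$y_i=\frac1{\sqrt{b\sigma}}\sum_{i'<N,\ i'\equiv i\ (\mathrm{mod}\ n)}x_{i'}.$$
3. **Searching:** Return $\mathrm{Peak}(y,s,n)$.

**(d) Runtime.** Step 1 takes $O(n)$ time. It does not involve the signal, so it can be done in advance, like the stored code spectrum in [1]. Steps 2 and 3 take $O(N+n/\ell^\kappa)$ time, including the construction of all tables.

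**(e) Stronger Signals.** For smaller $\sigma$ we group shifts into buckets, following [1, 2]. Given $B\le n$, put $p=\lceil n/B\rceil$ and choose $L\in[2B,4B)$. Bucket $j<B$ contains the shifts $j+mB\bmod n$ with $0\le m<p$. For $i<2B$, define $s_i$ in one of two ways, and pad with zeros.

- *Sampled code:* $s_i=c_{i+m_iB}$, with independent uniform $m_i\in\{0,\dots,p-1\}$. Put $\alpha=1/p$.
- *Aliased code:* $s_i=p^{-1/2}\sum_{m<p}c_{i+mB}$. Put $\alpha=p^{-1/2}$.

For a large constant $K_1$, let $N=\lceil K_1\sigma\ell/\alpha^2\rceil$ and $y_i=x_i/\sqrt\sigma$ for $i<N$. Select a bucket with $\mathrm{Peak}(y,s,B)$. Correlate each of its $p$ shifts directly with the first $\lceil K_1\sigma\ell\rceil$ samples, and return the best.

## 4. GUARANTEES

**(a) Assumptions.** The signal model is that of [1].

1. The chips are independent uniform signs.
2. The $g_i$ are independent of each other and of $c$. They are normal with mean zero and variance $\sigma_0\le\sigma$. The algorithm knows the bound $\sigma$, and $1\le\sigma\le n^{O(1)}$.

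The machine is a RAM with $O(\log n)$-bit words. Arithmetic, shifts, Boolean operations, memory accesses and drawing a uniform integer take unit time. Reading one chip, or one sample to precision $n^{-K}$ for a sufficiently large constant $K$, also takes unit time. Our bounds use table lookups and are not bounds on arithmetic circuits. They hold for every execution. Probabilities are over the code, the noise and the algorithm.

**(b) Guarantees.** Let $\Phi$ be the standard normal distribution function. We first record what limits every algorithm.

**THEOREM 4.1.** *Let $t$ be uniform and $\sigma_0=\sigma$. For every code, an algorithm that reads at most $N$ samples, even adaptively, finds $t$ with probability at most*
$$\Phi\big(\sqrt{N/\sigma}-\sqrt{2\ln n}\big)+o(1).$$

Our main theorem says that PackSync attains this probability.

**THEOREM 4.2.** *Let $\sigma\ge n/\log^2n$ and $\sigma\le N\le4\sigma\ln n$. After $O(n)$ preprocessing of the code, PackSync reads $N$ samples and takes $O(N+n/\log^\kappa n)$ time. For every $t$, it finds $t$ with probability at least*
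$$\Phi\big(\sqrt{N/\sigma}-\sqrt{2\ln n}\big)-o(1).$$

**COROLLARY 4.3.** *Fix $0<\varepsilon\le1$.*

*(i) If $\sigma_0\le n/((2+\varepsilon)\ln n)$, then $t$ can be found from one period with probability $1-o(1)$, in total time $O(n)$. If $\sigma_0\ge n/((2-\varepsilon)\ln n)$, every algorithm using one period finds a uniform $t$ with probability $o(1)$.*

*(ii) If $\sigma\ge n/\log^{1+\kappa}n$, then after $O(n)$ preprocessing of the code, $t$ can be found with probability $1-o(1)$ in time $O(\sigma\log n)$. When $\sigma_0=\sigma$, constant success probability requires time $\Omega(\sigma\log n)$, whatever the preprocessing.*

Finally, we bound the two variants of §3.3(e).

**THEOREM 4.4.** *The shift can be found from one period, with probability $1-o(1)$:*

*(i) in time $O((n^2\sigma\log n)^{1/3})$ without preprocessing, if $\sigma\le n/(3\ln n)$;*

*(ii) in time $O(\sqrt{n\sigma\log^{1-\kappa}n})$ after $O(n)$ preprocessing that depends only on $c$ and $\sigma$, if $\sigma\le n/\log^{1+\kappa}n$.*

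The bound in (i) is $o(n)$ whenever $\sigma=o(n/\log n)$. We do not claim that Theorem 4.4 is optimal. All proofs are in the Appendix.

## 5. RELATED WORK

The closest work is QuickSync [1]. Andoni et al. [2] later combined folding and subsampling to find shifts in sublinear time. At constant noise they obtain $\tilde O(n^{2/3})$ by a simple algorithm, and $O(n^{0.641})$ by a reduction to closest pair, which also benefits from later closest-pair algorithms. At constant noise, that reduction is faster than Theorem 4.4(i). Our main theorem concerns the opposite end of the noise range.

OpenAI [3] gave a power saving in the logarithmic factor of the exact Fourier transform, and the exponent has since been improved; see [4]. Later work of OpenAI, as reported in [5, 6], reaches exponent $1/2+\varepsilon$ for the Walsh–Hadamard transform and for integer multiplication. The third row of our table grants QuickSync a Fourier transform at that cost.

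The construction in §A.1 is an adaptation of OpenAI's [3]. The use of triples, orthogonal binary labels, auxiliary arrays that carry their own data, and an exchange by three shears comes from there; see [7] for a related network. We claim no new exponent. We prove the version we need because we must bound its error magnification. We have not checked whether the faster circuits admit such a bound. If they do, $\kappa$ increases.

The circuit in §A.2 is due to Kahanamoku-Meyer et al. [8], who also use randomization to avoid its bad inputs. Tabulating packed operations goes back to [9], and Indyk [10] used word-level parallelism to speed up convolution over $\mathbb F_2$. Martingale analysis of stochastic rounding appears in [11]. Theorem 4.1 is a standard change-of-measure converse, as in [13]. What is new here is the low-precision correlator built from these tools, its guarantee at individual shifts (Lemma A.5), and the resulting time bounds.

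## 6. CONCLUSION

For a random, stored code near the noise threshold, a word RAM can synchronize in time proportional to the number of samples that any receiver must read. The constants make the present algorithm impractical, and we report no experiments. It remains open whether time $O(\sigma\log n)$ is possible from one period when $\sigma$ is a fixed power of $n$ below one.

## 7. REFERENCES

[1] H. Hassanieh, F. Adib, D. Katabi, and P. Indyk. Faster GPS via the sparse Fourier transform. In *MobiCom*, 2012.

[2] A. Andoni, H. Hassanieh, P. Indyk, and D. Katabi. Shift finding in sub-linear time. In *SODA*, 2013.

[3] OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, 2026.

[4] Z. Yao and S. Liu. A numerical refinement of an exact discrete Fourier transform bound. arXiv:2611.01257.

[5] Depth-size tradeoffs for the Walsh–Hadamard transform. arXiv:2612.27217.

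[6] Arithmetic tensor geometry and the cost of sharing information. arXiv:2612.21913.

[7] B. Li, Z. Li, and S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079.

[8] G. D. Kahanamoku-Meyer, J. Blue, T. Bergamaschi, C. Gidney, and I. L. Chuang. A log-depth in-place quantum Fourier transform that rarely needs ancillas. arXiv:2505.00701.

[9] V. Arlazarov, E. Dinic, M. Kronrod, and I. Faradzev. On economical construction of the transitive closure of a directed graph. *Doklady Akademii Nauk SSSR*, 194, 1970.

[10] P. Indyk. Faster algorithms for string matching problems: matching the convolution bound. In *FOCS*, 1998.

[11] M. Connolly, N. Higham, and T. Mary. Stochastic rounding and its probabilistic backward error analysis. *SIAM J. Sci. Comput.*, 43(1), 2021.

[12] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 18, 2013.

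[13] S. Verdú and T. S. Han. A general formula for channel capacity. *IEEE Trans. Inform. Theory*, 40(4), 1994.

## APPENDIX

## A. PROOFS

We first describe the transforms in exact arithmetic. Rounding enters in §A.3.

An *instruction* is a linear map from $O(1)$ packets to one packet. It comes from a list of $\ell^{O(1)}$ maps, whose entries have dyadic real and imaginary parts of $O(\log\ell)$ bits. The *state* is the vector of all current packets. A *pass* creates packets by applying instructions to the state, keeps some old packets unchanged, and discards the others.

A *scheme* is a sequence of passes $E_1,\dots,E_J$. Its *size* is the number of packets created. We require that all instructions and operand addresses can be generated in time proportional to the size. Its *gain* $\Gamma\ge1$ bounds the norm of every consecutive product $E_j\cdots E_i$. A scheme is *tame* if $J,\Gamma\le\ell^{O(1)}$.

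### A.1 A tame scheme for tensor powers

Let
$$C=\frac12\begin{pmatrix}1+\mathrm i&1-\mathrm i\\1-\mathrm i&1+\mathrm i\end{pmatrix}.$$
This matrix is unitary, and $C^2$ is the bit flip. For arrays indexed by $\mathbb F_2^{16}$, a *call* applies $C$ along one address bit of one array. Write $C_j$ for the call on bit $j$. In the next lemma, affine address permutations and dyadic linear combinations of arrays are free.

**LEMMA A.1.** *Given 560 pairs of arrays $(u,v)$ and 182000 further arrays $z$, the maps*
$$(u,v)\mapsto C_2\cdots C_{16}\,(u,\ v+C_1u),\qquad z\mapsto C_1\cdots C_{16}\,z$$
*can all be performed with $15\cdot1120+16\cdot182000+272$ calls.*

PROOF: For $w\in\mathbb F_2^{16}$, let $X_w$ translate addresses by $w$, and put
$$C_w=\tfrac{1+\mathrm i}2I+\tfrac{1-\mathrm i}2X_w.$$
These operators commute, and $C_w^2=X_w$. For $w\ne0$, any odd power of $C_w$ costs one call, after a change of basis. Put $A=C_1\cdots C_{16}$.

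For every orthonormal basis $w_1,\dots,w_{16}$ over $\mathbb F_2$, we have
$$A=\prod_jC_{w_j}^{|w_j|},\tag{2}$$
where $|w|$ is the Hamming weight. Indeed, on the character indexed by $\xi$, the operator $C_w$ has eigenvalue $\mathrm i$ if $w\cdot\xi=1$, and eigenvalue 1 otherwise. The vector $\xi$ is the sum of those $w_j$ with $w_j\cdot\xi=1$. Weights of orthogonal vectors add modulo 4, so both sides of (2) have eigenvalue $\mathrm i^{|\xi|}$.

Index the pairs by the $\binom{16}3=560$ vectors $a$ of weight three. Write $a\sim b$ if $|a\cap b|\in\{0,2\}$. Each $a$ has $\binom{13}3+3\cdot13=325$ neighbors. We index the $560\cdot325=182000$ arrays $z_{ab}$ by ordered pairs with $a\sim b$.

Both $\{a\}$ and $\{a,b\}$, for $a\sim b$, extend to orthonormal bases. To see this, note that the orthogonal complement is nondegenerate and contains a coordinate vector. Split off that vector, and then further vectors of odd weight for as long as possible. What remains is alternating, hence an orthogonal sum of planes with bases $e,e'$ satisfying $e\cdot e=e'\cdot e'=0$ and $e\cdot e'=1$. Such a plane and a vector $w$ already split off can be replaced by the orthonormal vectors $w+e$, $w+e'$, $w+e+e'$.

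Since $C_a^3=C_a^{-1}$, equation (2) shows that $AC_a$ costs 15 calls, and that $AC_aC_b$ costs 14 calls when $a\sim b$.

Put $\gamma_{ab}=(|a\cap b|-1)/2$. Then $\gamma_{aa}=1$, and every other nonzero entry has $a\sim b$. Perform the following steps.

1. Compute $u'_b=AC_bu_b$. This costs 15 calls for each $b$.
2. Compute all the arrays
$$m_a=A^{-1}\sum_b\gamma_{ab}u'_b=\sum_b\gamma_{ab}C_bu_b.$$
It suffices to apply $A^{-1}$ to $\sum_bu'_b$ and to the sixteen sums $\sum_{b\ni j}u'_b$. This costs $17\cdot16=272$ calls in total.
3. For each $a\sim b$, compute
$$h_{ab}=AC_aC_b(C_b^{-1}z_{ab}+u_b)=AC_a(z_{ab}+C_bu_b),$$
$$z'_{ab}=C_a^{-1}h_{ab}-u'_b=Az_{ab}.$$
This costs $1+14+1=16$ calls.
4. For each $a$, use 15 calls to compute
$$v'_a=AC_a\Big(v_a+m_a+\sum_{b\sim a}\gamma_{ab}z_{ab}\Big)-\sum_{b\sim a}\gamma_{ab}h_{ab}=AC_a(v_a+C_au_a).$$

Thus pair $a$ undergoes $(u,v)\mapsto AC_a(u,v+C_au)$. In the coordinates of an orthonormal basis beginning with $a$, the operator $C_a$ is $C_1$. By (2), $AC_a$ is then $C_2\cdots C_{16}$ times a translation. Permuting the addresses of each pair before and after the four steps gives the stated map. □

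**LEMMA A.2.** *Let $r\le d$. Applying $C$ along each of the $r$ lowest address bits of an array of $2^d$ packets has a tame scheme of size $O(2^d\ell^\theta)$, where*
$$\theta=\log_{48}(48-304/2^{18})<1-6.2\cdot10^{-6}.$$

PROOF: If $r<66$, apply the $r$ factors directly. Otherwise write $r=48f+18+r'$ with $0\le r'<48$, and treat $18+r'$ bits directly. Use 18 of those bits to split the array into $W=2^{18}$ arrays. Divide the $48f$ untreated bits into 48 fields of length $f$.

Lemma A.1 remains valid when each bit is replaced by a field and $C$ by $C^{\otimes f}$. Its proof uses only multiplicative identities among the $C_w$ and address permutations, and these survive tensor powers. A call is now a recursive call on one field of one array. The address permutations move, complement and XOR whole fields, and take $O(1)$ word operations per address.

Since $1120+182000\le W$, we can designate 560 pairs and 182000 arrays $z$. Apply Lemma A.1 three times. On the arrays $z$, use fields 1–16, 17–32 and 33–48. On the pairs, use field 1 together with fields 2–16, 17–31 and 32–46, respectively. These different choices are possible because each array's fields can be permuted separately.

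In the second application, exchange the roles of $u$ and $v$, and apply the signed permutation $-C_1^2$ to $v$ before and after. The shear becomes $u\mapsto u-C_1^{-1}v$. Each pair thus receives $C_2\cdots C_{46}$ together with
$$\begin{pmatrix}I&0\\C_1&I\end{pmatrix}\begin{pmatrix}I&-C_1^{-1}\\0&I\end{pmatrix}\begin{pmatrix}I&0\\C_1&I\end{pmatrix}=\begin{pmatrix}0&-C_1^{-1}\\C_1&0\end{pmatrix}.$$
Up to a signed permutation, this applies $C_1$ to both arrays. Two more calls on each array handle fields 47 and 48. Every undesignated array receives 48 calls.

*Size.* Each of the 1120 paired arrays is charged 47 calls, and every other array 48. There are $3\cdot272$ additional calls, so the total is $48W-304$. The size per packet therefore satisfies
$$T(r)\le(48-304/W)\,T(f)+O(1),\qquad f\le r/48.$$
Hence $T(r)=O(\ell^\theta)$.

*Tameness.* One level of the recursion consists of $O(1)$ passes and $O(1)$ calls. Each of these passes has norm $O(1)$, since its rows and columns have $O(1)$ bounded nonzero entries. A call acts in place on an array, which is copied first if needed. A completed call therefore acts unitarily on the whole state.

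For recursion depth $h$, let $\Pi_h\ge1$ bound the norms of all prefixes and suffixes of the scheme, and let $\Gamma_h$ bound its gain. A prefix or suffix cuts at most one top-level call. A consecutive product either lies within one such call or cuts at most two. So, for an absolute constant $K$,
$$\Pi_h\le K\Pi_{h-1},\qquad\Gamma_h\le\max(\Gamma_{h-1},K\Pi_{h-1}^2).$$
The number of passes also grows by a constant factor per level. Since $h=O(\log\ell)$, the scheme is tame. □

### A.2 The approximate Fourier transform

Let $e_a$ denote a standard basis vector.

**LEMMA A.3.** *For a suitable ordering of the rows of $F$, there are a matrix $V$ and a union of packets $\mathcal G$, with $|\mathcal G|=(1-o(1))L$, such that*
$$\|V\|\le2,\qquad\|V-F\|_F=O(\ell^{-9}\sqrt L),\qquad\|(V-F)e_a\|=O(\ell^{-9})\quad(a\in\mathcal G).$$
*Both $V$ and $V^*$ have tame schemes of size $O(L/\ell^\kappa)$. The packets of $\mathcal G$ can be listed in time $O(L/k)$.*

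PROOF: Let $q$ be the least power of four that is at least $\ell^{40}$. Factor $2^d=q_0\cdots q_{D-1}$ into powers of two in $[q,q^2]$, and put $q_D=k$. Note that $D\le\ell$. With $Q_m=q_0\cdots q_{m-1}$, write positions and frequencies as
$$a=\sum_{m=0}^Da_mQ_m,\qquad f=\sum_{m=0}^Df_mL/Q_{m+1},\qquad 0\le a_m,f_m<q_m.$$
The digit $a_D$ is the lane. For real $z$, define the unit vector
$$\phi_m(z)=q_m^{-1/2}\big(e^{2\pi\mathrm ijz/q_m}\big)_{0\le j<q_m}.$$
It satisfies $\|\phi_m(z)-\phi_m(z')\|\le2\pi|z-z'|$. Indexing rows by $(f_0,\dots,f_D)$, we have
$$Fe_a=\bigotimes_m\phi_m\big(a_m+(a\bmod Q_m)/Q_m\big).$$
Put $z_0=a_0$ and $z_m=a_m+a_{m-1}/q_{m-1}$. Each $z_m$ is within $1/q$ of the corresponding argument above, so
$$\Big\|Fe_a-\bigotimes_m\phi_m(z_m)\Big\|\le2\pi D/q.\tag{3}$$

*The circuit of [8].* Let $G_m$ act on digit $m$ by $e_j\mapsto\phi_m(j)$. For $m\ge1$, let $P_m$ be diagonal, with entry $e^{2\pi\mathrm ijj'/(q_{m-1}q_m)}$ when digits $m-1$ and $m$ equal $j$ and $j'$. With subscripts denoting products over all odd or all even $m$, set
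$$U=G_{\rm odd}\,P_{\rm even}G_{\rm even}\,G_{\rm odd}^{-1}P_{\rm odd}G_{\rm odd}.$$
Let $\mathcal G$ consist of the positions with $\sqrt q\le a_m<q_m-\sqrt q$ for every $m<D$. It omits a fraction at most $2D/\sqrt q=O(\ell^{-19})$ of the positions.

*Accuracy.* Fix $a\in\mathcal G$ and apply $U$ to $e_a$. After the three rightmost factors, each even digit $m$ holds $e_{a_m}$, and each odd digit holds $\psi_m=G_m^{-1}\phi_m(z_m)$. Summing a geometric series gives
$$|\psi_m(j)|\le\frac1{2\,\mathrm{dist}(z_m-j,\ q_m\mathbb Z)}.$$
Suppose that $m<D$ and $|j-a_m|>\sqrt q$. By the definition of $\mathcal G$, this distance is at least $\sqrt q$. Such $j$ therefore contribute $O(q^{-1/2})$ to $\|\psi_m\|^2$.

The next two factors turn digit 0 into $\phi_0(z_0)$. For odd $m<D$, they turn the digit pair $(m,m+1)$ into
$$\sum_j\psi_m(j)\,e_j\otimes\phi_{m+1}(a_{m+1}+j/q_m).$$
When $|j-a_m|\le\sqrt q$, the last vector is within $2\pi/\sqrt q$ of $\phi_{m+1}(z_{m+1})$. The pair is thus within $O(q^{-1/4})$ of $\psi_m\otimes\phi_{m+1}(z_{m+1})$. The final factor of $U$ maps each $\psi_m$ back to $\phi_m(z_m)$.

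Summing over pairs and using (3) gives
$$\|(U-F)e_a\|=O(Dq^{-1/4})=O(\ell^{-9}).$$
Columns outside $\mathcal G$ have error at most 2. Hence $\|U-F\|_F^2=O(\ell^{-18}L)$.

*The scheme.* For $m<D$, the radix-two FFT writes $G_m$ as $O(\log\ell)$ one-bit Hadamard transforms, separated by permutations and diagonal matrices of $q_m$-th roots of unity. Run these factorizations in parallel across the digits. The normalized Hadamard matrix equals
$$e^{-\pi\mathrm i/4}\,\mathrm{diag}(1,\mathrm i)\,C\,\mathrm{diag}(1,\mathrm i).$$
The operators $G_D$ and $P_D$ act within packets. So $U$ is a product of $O(\log\ell)$ factors of two kinds:

- the map of Lemma A.2;
- a permutation of the packets, followed on each packet by a unitary $k\times k$ matrix from a list of size $\ell^{O(1)}$.

Each address map or phase pattern of the second kind is a permutation of address bits, or a tensor product of maps on one or two adjacent digits. All phases are $q^4$-th roots of unity and can be stored as exponents. We tabulate each pattern by adding one bit or tensor factor at a time. The table sizes grow geometrically, so this takes $O(2^d)$ time. The same method lists $\mathcal G$.

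Obtain $V$ by replacing the entries of the $k\times k$ matrices with dyadic approximations of error at most $\ell^{-12}$. Each factor changes by at most $\ell^{-11}$ in norm. Thus $\|V-U\|=O(\ell^{-10})$, and every consecutive product of whole factors has norm at most 2. A consecutive product of passes cuts at most two factors, so the scheme is tame. Its size is
$$O\big((L/k)\,\ell^\theta\log\ell\big)=O(L\ell^{\theta-1}\log^3\ell)=O(L/\ell^\kappa).$$
Since $C^*$ is $C$ followed by a bit flip, $V^*$ has a factorization of the same form. □

### A.3 Analysis of the peak search

We first allow unbounded integer parts, and then show that they stay small. Throughout, $\lambda$ denotes a complex row vector.

**LEMMA A.4.** *Run a scheme on a fixed input, rounding the input and every new packet as in §3.2. Let $e$ be the error in the state after a given pass. For every fixed $\lambda$, with probability $1-O(n^{-5})$,*
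$$|\lambda e|=O\big(\eta\,\Gamma\sqrt{k(J+1)\ell}\big)\,\|\lambda\|.$$

PROOF: After pass $j$ we have $e=\sum_{i=0}^jE_j\cdots E_{i+1}\zeta_i$, where $\zeta_i$ holds the rounding errors of pass $i$ and $\zeta_0$ those of the input. Given all earlier roundings, each packet of $\zeta_i$ has mean zero and norm at most $\eta\sqrt{2k}$.

Thus $\lambda e$ is a sum of martingale differences, one per packet. Each is bounded by $\eta\sqrt{2k}$ times the norm of the corresponding block of $\lambda E_j\cdots E_{i+1}$. The squares of these bounds sum to at most $2k\eta^2(J+1)\Gamma^2\|\lambda\|^2$. Apply Azuma's inequality to the real and imaginary parts. □

From now on, $\Gamma$ bounds the gains of both schemes in Lemma A.3. Put $\delta=\ell^{-9}/\Gamma$. By tameness, we can choose $\eta=\ell^{-O(1)}$ so that the bound in Lemma A.4 is at most $\delta\|\lambda\|/2$. Before rounding, the machine holds $y$ and $s$ to Euclidean accuracy $1/n$, which adds at most $\Gamma\|\lambda\|/n$. So, with probability $1-O(n^{-5})$,
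$$|\lambda e|\le\delta\|\lambda\|.\tag{4}$$

Call a random pair $(y,s)$ of real vectors *diffuse* if, for every fixed $\lambda$ and complex matrix $M$, each of the bounds
$$|\lambda y|\le\ell^2\|\lambda\|,\qquad|\lambda s|\le\ell^2\|\lambda\|,\qquad|y^TMs|\le\ell^2\|M\|_F$$
holds with probability $1-O(n^{-5})$. The vectors $y$ and $s$ may be dependent.

**LEMMA A.5.** *Let $(y,s)$ be diffuse and fix $j_0\in[0,B)$. Then $\mathrm{Peak}(y,s,B)$ takes $O(N'+L/\ell^\kappa)$ time. With probability $1-o(1)$, it returns $\hat\jmath$ with*
$$R_{\hat\jmath}\ge R_{j_0}-\ell^{-6}\sqrt L.$$

PROOF: Packing takes $O(N'+L/k)$ time, and the three transforms take $O(L/\ell^\kappa)$. The entrywise product takes one lookup per packet. So does the final scan, because the eligible lanes of a packet form a cyclic interval.

The rotation preserves diffuseness and moves $R_j$ to position $j+\rho$. Also, $j_0+\rho\in\mathcal G$ with probability $1-o(1)$. It therefore suffices to prove the following for $\rho=0$: with probability $1-o(1)$, nothing overflows, and output $j$ is within $O(\ell^{-7})$ of $R_j/\sqrt L$ for all $j\in\mathcal G$. The computation has $O(n\ell)$ intermediate numbers, so we can take union bounds over all of them.

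*Forward transforms.* Each exact intermediate number is $\lambda y$ or $\lambda s$ for a fixed $\lambda$ with $\|\lambda\|\le\Gamma$. By diffuseness and (4), all computed numbers are $O(\ell^2\Gamma)$. Write the results as $Y=Vy+e$ and $S=Vs+e'$. As $\|V\|\le2$, all entries of $Vs$, $Y$ and $S$ have modulus at most $3\ell^2$.

*Product.* Let $z=\overline{Vy}\odot Vs$ and $\hat z=\overline Y\odot S$. Then
$$\hat z-z=\bar e\odot Vs+\overline Y\odot e'.$$
Apply (4) to the first term conditionally on $(y,s)$, and to the second conditionally on $(y,s,Y)$. This is valid because the two transforms use independent rounding. For each fixed $\lambda$ that we need, it gives
$$|\lambda(\hat z-z)|\le6\ell^2\delta\|\lambda\|.\tag{5}$$

*Inverse transform.* Regard the rounding of $\hat z$ as the input rounding of the third scheme, and apply (4) conditionally on $\hat z$. Each computed number is within $\delta$ of $\lambda\hat z$, for a fixed $\lambda$ with $\|\lambda\|\le\Gamma$. By (5), it is within $O(\ell^{-7})$ of
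$$\lambda z=y^TV^*\mathrm{diag}(\lambda)Vs.$$
This matrix has Frobenius norm at most $4\Gamma$, so $|\lambda z|\le4\ell^2\Gamma$. All numbers in the computation are therefore bounded by $\ell^{O(1)}$, and $O(\log\ell)$ bits prevent overflow.

*Outputs.* Fix $j\in\mathcal G$. Let $\Lambda$ and $\Lambda_0$ be the diagonal matrices formed from row $j$ of $V^*$ and of $F^*$. Then $\|\Lambda-\Lambda_0\|_F=O(\ell^{-9})$ and $\|\Lambda_0\|=L^{-1/2}$. By Lemma A.3, each term on the right of
$$V^*\Lambda V-F^*\Lambda_0F=V^*(\Lambda-\Lambda_0)V+(V-F)^*\Lambda_0V+F^*\Lambda_0(V-F)$$
has Frobenius norm $O(\ell^{-9})$. By diffuseness, $y^TV^*\Lambda Vs$ is within $O(\ell^{-7})$ of $y^TF^*\Lambda_0Fs$. The latter equals $R_j/\sqrt L$ by (1). □

### A.4 The sample lower bound

**Proof of Theorem 4.1.** Fix the code and the algorithm's coins. We may assume that exactly $N\ge1$ distinct samples are read. Put $\mu=\sqrt{N/\sigma}$. Let $\Pr_t$ be the law of the observations under shift $t$, and $\Pr_\varnothing$ their law under pure noise.

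Reading $x_i$ adds $(2x_ic_{i+t}-1)/(2\sigma)$ to the log-likelihood ratio $H_t$ of these laws. Under $\Pr_t$, given the past, this increment is normal with mean $1/(2\sigma)$ and variance $1/\sigma$. Hence $H_t$ is normal with mean $\mu^2/2$ and variance $\mu^2$.

Put $\tau=\sqrt{2\ln(n/\ln n)}=\sqrt{2\ln n}-o(1)$. Then
$$\Pr\nolimits_t[\text{output }t]\le\Pr\nolimits_t[H_t>\tau^2/2]+\frac n{\ln n}\Pr\nolimits_\varnothing[\text{output }t].$$
The first term is $\Phi((\mu^2-\tau^2)/(2\mu))$, which is at most $\Phi(\mu-\tau)$ because $(\mu-\tau)^2\ge0$. The second term averages to at most $1/\ln n$ over $t$. □

### A.5 Analysis of the PackSync algorithm

We use the Hanson–Wright inequality [12, Theorem 1.1] in the following form.

**FACT A.6.** *Let $\xi$ have independent coordinates, each a uniform sign or a standard normal. There is an absolute constant $K$ such that, for every real matrix $M$ and $u>0$,*
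$$\Pr\big[\,|\xi^TM\xi-\mathrm{tr}\,M|>K(\|M\|_F\sqrt u+\|M\|u)\,\big]\le2e^{-u}.$$

**LEMMA A.7.** *Let $y=P\xi$ and $s=Q\xi$ for fixed real matrices of norm $O(1)$. Put $\Sigma=E[ys^T]$. For every fixed $M$, with probability $1-O(n^{-5})$,*
$$\big|y^TMs-E[y^TMs]\big|\le K_0\big(\|M\|_F\sqrt\ell+\|M\|\ell\big),\tag{6}$$
*where $K_0\ge1$ depends only on the bounds for $\|P\|$ and $\|Q\|$. If $\|\Sigma\|_F=O(\ell)$, the pair is diffuse.*

PROOF: Apply Fact A.6 with $u=5\ln n$ to the real and imaginary parts of $P^TMQ$. This gives (6). Since $|E[y^TMs]|\le\|M\|_F\|\Sigma\|_F$, the bilinear condition for diffuseness follows. The real and imaginary parts of $\lambda y$ and $\lambda s$ are sub-Gaussian with parameter $O(\|\lambda\|)$, which gives the linear conditions. □

Below, write $g_i=\sqrt{\sigma_0}\,\nu_i$ with $\nu_i$ standard normal, and take $\xi=(c,\nu)$.

**Proof of Theorem 4.2.** Put $\mu=\sqrt{N/\sigma}$, so $1\le\mu\le2\sqrt{\ln n}$. Let $b_i\le b$ be the number of samples summed into $y_i$. Then $\sum_ib_i^2\le bN$, and $N/b\ge\min(N,n/2)\ge n/\ell^2$.

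The rows of $P$ have disjoint supports. Their squared norms are at most $(b_i^2+b_i\sigma)/(b\sigma)\le b/\sigma+1=O(1)$. Each chip appears twice in $s$, so $\|Q\|=\sqrt2$ and
$$\|\Sigma\|_F^2=2\sum_i\frac{b_i^2}{b\sigma}\le2\mu^2.$$
By Lemma A.7, the pair is diffuse.

For $j<n$, normalize the correlations as
$$T_j=\frac{R_j}{\sqrt{N/b}}=\mu r_j+\beta Z_j,$$
where
$$r_j=\frac1N\sum_{i<N}c_{i+t}c_{i+j},\qquad Z_j=\frac1{\sqrt N}\sum_{i<N}\nu_ic_{i+j},\qquad\beta=\sqrt{\sigma_0/\sigma}\le1.$$
Lemma A.5 gives the time bound. It also shows that $T_{\hat\jmath}\ge T_t-2\ell^{-5}$ with probability $1-o(1)$.

We have $r_t=1$. For $j\ne t$, the quantity $r_j$ is a quadratic form in $c$ with zero diagonal and squared Frobenius norm at most $b/N\le\ell^2/n$. By Fact A.6, with probability $1-o(1)$ all these $r_j$ are $O(\ell^2/\sqrt n)$.

Each $Z_j$ is standard normal. With $\tau=\sqrt{2\ln n}$, a union bound gives
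$$\Pr[\max_jZ_j>\tau]\le ne^{-\tau^2/2}/\tau=o(1).$$
Finally, $Z_t>\tau-\mu+1/\ell$ with probability $\Phi(\mu-\tau)-o(1)$. When all the favorable events hold, every $j\ne t$ satisfies
$$T_t-T_j\ge\mu-\beta(\tau-Z_t)-o(1/\ell)\ge\min(\mu,\ \mu-\tau+Z_t)-o(1/\ell)>2\ell^{-5}.$$
Hence $\hat\jmath=t$. □

**Proof of Corollary 4.3.** For (i), use Theorem 4.2 with $\sigma=n/((2+\varepsilon)\ln n)$ and $N=n$. For (ii), take $N=\lceil(2+\varepsilon)\sigma\ln n\rceil$ and note that $n/\ell^\kappa=O(N)$. In both cases $\sqrt{N/\sigma}-\sqrt{2\ln n}\to\infty$. Both lower bounds follow from Theorem 4.1, since a step reads at most one sample. □

**Proof of Theorem 4.4.** We first choose $B$. Note that $n/B\le p\le2n/B$ when $B\le n$.

For (i), use the sampled code with $B=\lceil2(K_1n^2\sigma\ell)^{1/3}\rceil$. If $B>n$, Corollary 4.3(i) already gives the claim. Otherwise $N=\lceil K_1p^2\sigma\ell\rceil$ satisfies $N=\Theta(B)$ and $N\le B$. Building $s$ takes $O(B)$ time.

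For (ii), use the aliased code with $B=\lceil\sqrt{n\sigma\ell^{1+\kappa}}\rceil\le n$. Here $N=\lceil K_1p\sigma\ell\rceil=\Theta(B/\ell^\kappa)$, so again $N\le B$. Building and packing $s$ takes $O(Bp)=O(n)$ time, in advance.

In both cases the peak search costs $O(N+B/\ell^\kappa)$, and the final checks cost $O(p\sigma\ell)=O(N)$. This proves the time bounds.

*Diffuseness.* The indices $i+mB$, for $i<2B$ and $m<p$, lie below $3n$, and each value occurs at most twice. Thus each chip occurs in at most six of these terms. Bounding the squared norm by the largest row sum times the largest column sum gives $\|Q\|\le\sqrt6$. For the sampled code this holds for every choice of the $m_i$. Also $\|P\|\le\sqrt2$.

For the aliased code, Lemma A.7 applies directly. For the sampled code, apply it conditionally on the $m_i$. Column $i$ of the conditional matrix $E[ys^T\mid(m_i)]$ depends only on $m_i$, and has at most one nonzero entry, equal to $\sigma^{-1/2}\le1$. The conditional mean of $y^TMs$ is therefore a sum of independent terms, bounded by the column norms of $M$. By Hoeffding's inequality, it lies within $O(\|M\|_F\sqrt\ell)$ of the unconditional mean with probability $1-O(n^{-5})$. So (6) and the linear bounds hold for both codes, with an absolute constant $K_0$.

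Since $(p-1)B<n$, the shifts in a bucket are distinct. For both codes, and for $i<N$ and $i'<2B$, it follows that
$$\Sigma_{ii'}=\begin{cases}\alpha/\sqrt\sigma&\text{if }i+t\equiv i'+mB\pmod n\text{ for some }m<p,\\0&\text{otherwise.}\end{cases}$$
Each row has at most six nonzero entries. Hence $\|\Sigma\|_F^2\le6N\alpha^2/\sigma=O(\ell)$, and the pair is diffuse.

*Finding the bucket.* For $j<B$, the mean of $R_j$ is $N\alpha/\sqrt\sigma\ge\sqrt{K_1N\ell}$ if bucket $j$ contains $t$, and zero otherwise. Some bucket contains $t$, because $pB\ge n$.

Apply (6) with $\|M\|_F=\sqrt N$ and $\|M\|=1$. With probability $1-o(1)$, every $R_j$ is within $2K_0\sqrt{N\ell}$ of its mean. Take $K_1=25K_0^2$. Every bucket containing $t$ then exceeds every bucket not containing it by at least $K_0\sqrt{N\ell}>\ell^{-6}\sqrt L$. By Lemma A.5, the selected bucket contains $t$ with probability $1-o(1)$.

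*Finding the shift.* Put $N_0=\lceil K_1\sigma\ell\rceil$. The score $\sum_{i<N_0}y_ic_{i+j}$ has mean $N_0/\sqrt\sigma\ge5K_0\sqrt{N_0\ell}$ for $j=t$, and mean zero for every other shift. By (6), applied to $y$ and $c$, all $n$ scores are within $2K_0\sqrt{N_0\ell}$ of their means with probability $1-o(1)$. On that event, $t$ wins in whichever bucket containing it was selected. □
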